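# One feedback for many stationary states of the Cahn–Hilliard type system for phase separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much a stabilizing feedback for the conserved phase field system must know about the state it stabilizes. The potential is quartic and the domain is smooth and bounded, of dimension at most three. Our feedbacks are linear, static and finite dimensional. They act only on the heat equation, and they act and measure only in an arbitrary nonempty open subset. Stability is local, among data with the same mass and energy. We prove that a single gain, applied to the deviation from the target, exponentially stabilizes all stationary states with mean concentration in a given bounded interval, without smallness or nondegeneracy assumptions. If only the temperature is measured, no reference signal is needed, but an obstruction appears: one such feedback makes a compact set of nondegenerate stationary states linearly, hence locally, exponentially stable if and only if their Morse indices have the same parity.

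## 1 Introduction

We study Caginalp's conserved phase field system [5], controlled by a heat source $u$:

$$\varphi_t-\Delta\big(-\nu\Delta\varphi+F'(\varphi)-\gamma_0\theta\big)=0\quad\text{in }(0,\infty)\times\Omega,\tag{1.1}$$

$$(\theta+l_0\varphi)_t-\Delta\theta=u\quad\text{in }(0,\infty)\times\Omega,\tag{1.2}$$

$$\partial_n\varphi=\partial_n\Delta\varphi=\partial_n\theta=0\ \text{ on }(0,\infty)\times\partial\Omega,\qquad \varphi(0)=\varphi_0,\quad\theta(0)=\theta_0.\tag{1.3}$$

Here $\varphi$ is the order parameter (the concentration), $\theta$ is the temperature, $\nu,\gamma_0,l_0$ are positive constants, and $F(\varphi)=(\varphi^2-1)^2/4$. The open set $\Omega\subset\mathbb R^d$, $d\le3$, is bounded, connected and of class $C^\infty$. We fix a nonempty open set $\omega\subset\Omega$.

For $u=0$, a stationary solution consists of a constant $\theta_\infty$ and a solution $\varphi_\infty\in H^1(\Omega)$ of

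$$-\nu\Delta\varphi_\infty+F'(\varphi_\infty)=\text{const in }\Omega,\qquad\partial_n\varphi_\infty=0\text{ on }\partial\Omega.\tag{1.4}$$

We call $\varphi_\infty$ a *stationary state*.

Barbu, Colli, Gilardi and Marinoschi [3] stabilized such states locally by a mass source and a heat source supported in $\omega$. They compute the gain after replacing $F''(\varphi_\infty)$ by its mean value. As a result, their gain depends on the target only through $\|\varphi_\infty\|_{L^2}$. In exchange, they assume that $\|\nabla\varphi_\infty\|_\infty+\|\Delta\varphi_\infty\|_\infty$ is small. This suggests our question: *does a linear gain localized in $\omega$ need to depend on the target at all, and which stationary states can share the same feedback?*

The averaged operator of [3] is also used in [6], for a boundary heat flux. Two ways of avoiding smallness assumptions are known. One can design the gain on the exact linearization, by the general methods of [17, 2], but then the gain changes with the target. Or one can use the explicit feedback of Azmi, Fritz and Rodrigues [1], which is semiglobal and requires only bounds on the target. Its actuators, however, act on both equations and are spread throughout $\Omega$. See also [7] for the isothermal equation.

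Stabilizing several systems by one linear controller is a classical problem in finite dimensions. The generic results [19, 8] cover a number of systems limited by the number of inputs and outputs, and the general problem is hard already for three systems [4]. A common Riccati gain for parameter dependent systems is studied in [9]. Our family is infinite and its unstable dimension may vary. To our knowledge, it has not been shown before that such a family of stationary states admits a common localized linear gain.

### 1.1 Main results

**Functional framework.** Let $H$ be the space of $L^2(\Omega)$ functions with zero mean, and $Q$ the orthogonal projection onto $H$. Let $A=-\Delta$ on $H$, with Neumann conditions. We write $H_r$, $r\in\mathbb R$, for the associated scale of spaces, with norms $\|f\|_r=\|A^{r/2}f\|_{L^2}$. We set $\langle f,g\rangle=\int_\Omega fg\,dx$, without conjugation, and

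$$\mathcal D=\Big\{f\in C_0^\infty(\omega;\mathbb R):\ \int_\Omega f\,dx=0\Big\}.$$

A *gain* is an operator

$$K(\varphi,\theta)=\sum_{j=1}^n\big(\langle\varphi,a_j\rangle+\langle\theta,c_j\rangle\big)b_j,\qquad a_j,b_j,c_j\in\mathcal D.\tag{1.5}$$

The *closed loop system* is (1.1)–(1.3) with

$$u=K(\varphi-\varphi_\infty,\theta).\tag{1.6}$$

It conserves the mass $\int\varphi$ and the energy $\int(\theta+l_0\varphi)$, so we consider perturbations with zero mean. The target enters (1.6) only through the set points $\langle\varphi_\infty,a_j\rangle$. If all $a_j$ vanish, it does not enter at all, and we call $K$ a *thermostat*.

Let $\mathcal S$ be the set of stationary states, with the topology of $C^1(\overline\Omega)$. Let $\mathcal S_M$ consist of those with mean value in $[-M,M]$.

**Theorem 1.1.** *For every $M>0$ there exist a gain $K$ and constants $\rho,k,C>0$ with the following property. Let $\varphi_\infty\in\mathcal S_M$ and $\theta_\infty\in\mathbb R$ be arbitrary, and let $(\varphi_0-\varphi_\infty,\theta_0-\theta_\infty)\in H_1\times H$ satisfy*

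$$\|\varphi_0-\varphi_\infty\|_1+\|\theta_0-\theta_\infty\|_0\le\rho.$$

*Then the closed loop system has a unique solution with*

$$(\varphi-\varphi_\infty,\theta-\theta_\infty)\in L^2(0,\infty;H_3\times H_1)\cap W^{1,2}(0,\infty;H_{-1}\times H_{-1}),$$

*and for all $t\ge0$*

$$\|\varphi(t)-\varphi_\infty\|_1+\|\theta(t)-\theta_\infty\|_0\le Ce^{-kt}\big(\|\varphi_0-\varphi_\infty\|_1+\|\theta_0-\theta_\infty\|_0\big).\tag{1.7}$$

If a mass source is also allowed, as in [3], the zero mean conditions on the data can be dropped (Remark 3.2).

Next we remove the set points. The *Morse index* $\operatorname{ind}\varphi_\infty$ is the number of negative eigenvalues of the operator $y\mapsto\nu Ay+Q(F''(\varphi_\infty)y)$ in $H$. The state is *nondegenerate* if this operator is invertible.

We call $\varphi_\infty$ *hyperbolic under $K$* if the linearized closed loop system, on zero mean perturbations, has no eigenvalue on the imaginary axis. In that case $\operatorname{ind}_K\varphi_\infty$ is the number of its eigenvalues with positive real part, counted with algebraic multiplicity. We say that $K$ *stabilizes* $\varphi_\infty$ if $\varphi_\infty$ is hyperbolic under $K$ and $\operatorname{ind}_K\varphi_\infty=0$.

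On hyperbolic states, $\operatorname{ind}_K$ is locally constant. It takes the same value at $\pm\varphi_\infty$, since these states have the same linearization. Our second result identifies the only further restriction.

**Theorem 1.2.** *Let $\Sigma\subset\mathcal S$ be a compact set of nondegenerate states. Let $\kappa:\Sigma\to\{0,1,2,\dots\}$ be locally constant, with $\kappa(-\varphi)=\kappa(\varphi)$ whenever both states belong to $\Sigma$.*

*(a) There is a thermostat $K$ under which all states of $\Sigma$ are hyperbolic and $\operatorname{ind}_K=\kappa$ if and only if $\kappa-\operatorname{ind}$ has the same parity at all points of $\Sigma$.*

*(b) If $\Sigma$ is finite, then, without any parity condition, there is a gain $K$ under which all states of $\Sigma$ are hyperbolic, $\operatorname{ind}_K=\kappa$, and $\langle\varphi_\infty,a_j\rangle=0$ for all $j$ and all $\varphi_\infty\in\Sigma$.*

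In both parts the feedback is simply $u=K(\varphi,\theta)$. Thus all states of $\Sigma$ are equilibria of one and the same closed loop system.

**Corollary 1.3.** *A compact set $\Sigma$ of nondegenerate stationary states can be stabilized by one thermostat if and only if their Morse indices have the same parity. In that case the conclusion of Theorem 1.1 holds for this thermostat, with $\Sigma$ in place of $\mathcal S_M$.*

For example, on $\Omega=(0,1)$ the constant state $m$ has index $\#\{j\ge1:\nu\pi^2j^2<1-3m^2\}$. Two nondegenerate homogeneous mixtures can share a thermostat exactly when these numbers are congruent modulo $2$. In any domain, a thermostat that stabilizes a state of index one makes every nondegenerate local minimizer of the free energy linearly unstable. It neither creates nor destroys stationary solutions (Proposition 2.2).

The necessity in Theorem 1.2(a) is a form of the odd number limitation of noninvasive control [14, 10]. The use of an unstable controller to overcome it at a single unknown steady state appears in [16]. The new assertion is the sufficiency, for a whole compact family and by a static localized feedback. Our proofs give no useful bound on the rank or norm of $K$, or on $\rho$.

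### 1.2 Preliminaries and plan of the paper

We use the symmetrization of [3]. Put $\alpha_0=\sqrt{\gamma_0/l_0}$, $\gamma=\sqrt{\gamma_0l_0}$ and

$$y=\varphi-\varphi_\infty,\qquad z=\alpha_0(\theta-\theta_\infty),\qquad\sigma=z+\gamma y,\qquad Y=(y,\sigma).$$

Throughout, $z$ stands for $\sigma-\gamma y$. We write $u$ for $\alpha_0u$. These rescalings do not change the form of a gain or of a thermostat. Set

$$p=F''(\varphi_\infty)=3\varphi_\infty^2-1,\qquad L_py=\nu Ay+Q(py),$$

$$\mathcal A_pY=\big(A(L_py-\gamma z),\,Az\big),\qquad\mathcal KY=(0,K(y,z)).$$

The closed loop system becomes

$$Y'+(\mathcal A_p-\mathcal K)Y=\big(-AQ(3\varphi_\infty y^2+y^3),\,0\big).\tag{1.8}$$

We work in $\mathcal X=H_{-1}\times H_{-1}$, where $\mathcal K$ is bounded. The operator $\mathcal A_p$, with domain $H_3\times H_1$, is associated in $\mathcal X$ with the closed semibounded form

$$\langle L_py,\bar y\rangle+\|z\|_0^2,\qquad Y\in\mathcal V:=H_1\times H.\tag{1.9}$$

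It is therefore self-adjoint with compact resolvent, and no averaging of $p$ is needed. By (1.9), it has as many negative eigenvalues as $L_p$, and it is invertible exactly when $L_p$ is.

The proof has four steps.

(i) We solve the linear problem by a dynamic compensator depending on $p$ (Proposition 2.3). We use Bézout identities, as in the factorization approach [18].

(ii) We rewrite this compensator as a fixed one connected to finitely many multipliers, each of which multiplies a signal by a weighted average of $p$ over $\omega$. Such representations are familiar from gain scheduling [15]. Our main observation is that the mixture can perform these multiplications itself. A rapidly oscillating heat source sends the signal in, and a rapidly oscillating sensor reads the product out, with vanishing effect on the other signals (Proposition 2.4).

(iii) We store the memory of the compensator in other oscillating temperature profiles. This produces a static gain (Proposition 2.5).

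(iv) We pass to the nonlinear system (Section 3).

**Notation.** We set $\mathbb C_+=\{\operatorname{Re}\lambda\ge0\}$ and $\overline{\mathbb C}_+=\mathbb C_+\cup\{\infty\}$. The variable

$$s=\frac1{1+\lambda},\qquad\text{for which }\lambda s=1-s,$$

maps $\overline{\mathbb C}_+$ onto the disc $|s-\frac12|\le\frac12$. Spaces are complexified in spectral arguments. Constants $C$ and symbols $O(\cdot)$ are uniform in $p$, in $\lambda\in\mathbb C_+$ and in the large frequency $N$ used below. For a linear expression in finitely many unknowns, $O(\cdot)$ refers to its coefficients.

**Tools.** We use three classical results.

(T1) Let $T$ be closed with compact resolvent, $J$ bounded of finite rank, and $\lambda_0+T$ invertible. The order of vanishing of $\det(I-J(\lambda+T)^{-1})$ at $\lambda_0$ equals the algebraic multiplicity of $\lambda_0$ as an eigenvalue of $J-T$ (Weinstein–Aronszajn formula, [11, Ch. IV, §6]).

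(T2) Smooth solutions of a system $\Delta f=G(x,f)$ with $G$ real analytic are real analytic in the interior [13].

(T3) Let $-T$ generate an exponentially stable analytic semigroup on a Hilbert space $X$. Then $Y\mapsto(Y'+TY,Y(0))$ is an isomorphism from $L^2(0,\infty;D(T))\cap W^{1,2}(0,\infty;X)$ onto $L^2(0,\infty;X)\times[X,D(T)]_{1/2}$ (de Simon's theorem [12] and the trace theorem).

## 2 Simultaneous stabilization of the linearized systems

Fix $M>0$ and a compact set $\Sigma\subset\mathcal S_M$. Put $\mathcal P_M=F''(\mathcal S_M)$ and $\mathcal P=F''(\Sigma)$. By Lemma A1, these are compact subsets of $C^1(\overline\Omega)$ whose elements are analytic in $\Omega$.

### 2.1 The characteristic function and the parity condition

Let $e_1,\dots,e_q$ be the first $q\ge1$ real orthonormal eigenfunctions of $A$, with $q$ so large that all remaining eigenvalues are at least $2/\nu$. Let $P$ be the orthogonal projection onto their span. Since $p\ge-1$,

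$$\langle(L_p+P)y,\bar y\rangle\ge\tfrac\nu2\|y\|_1^2.\tag{2.1}$$

For $\xi\in\mathbb C^q$ write $\xi\cdot e=\sum\xi_ie_i$, and define

$$\mathcal B_0\xi=(A(\xi\cdot e),0),\qquad\mathcal C_0Y=(\langle y,e_i\rangle)_{i\le q},\qquad R=R_p(\lambda)=(\lambda+\mathcal A_p+\mathcal B_0\mathcal C_0)^{-1}.$$

The operators $\mathcal B_0,\mathcal C_0$ serve only in the analysis and are not part of the feedback. Adding $\mathcal B_0\mathcal C_0$ replaces $L_p$ by $L_p+P$ in (1.9), so $\mathcal A_p+\mathcal B_0\mathcal C_0$ is uniformly positive definite. Hence $R$ is holomorphic in $\lambda$ near $\mathbb C_+$, is norm continuous on $\mathcal P_M\times\mathbb C_+$, and satisfies $\|R\|\le C/(1+|\lambda|)$.

We write $Y[\xi,u]=R(\mathcal B_0\xi+(0,u))$. Its components solve

$$\lambda A^{-1}y+(L_p+P)y-\gamma z=\xi\cdot e,\tag{2.2}$$

$$(\lambda+A)z+\gamma\lambda y=u.\tag{2.3}$$

**Proposition 2.1.** *The components of $Y[\xi,u]$ satisfy*

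$$\|y\|_1+\|z\|_{-1}\le C\big(|\xi|+\|(\lambda+A)^{-1}u\|_{-1}\big).\tag{2.4}$$

*For $f\in\mathcal D$, the components of $Y[0,\frac\nu\gamma A^2f]$ satisfy*

$$\|y-f\|_1+\|z\|_{-3}\le C(1+|\lambda|)\|f\|_{-1}.\tag{2.5}$$

**Proof.** Eliminating $z$ gives $Sy=\xi\cdot e+\gamma(\lambda+A)^{-1}u$, where

$$S=L_p+P+\lambda A^{-1}+\gamma^2\lambda(\lambda+A)^{-1}.$$

The last two terms have nonnegative real part. By (2.1), $\|y\|_1\le\frac2\nu\|Sy\|_{-1}$. The operators $\lambda(\lambda+A)^{-1}$ and $A(\lambda+A)^{-1}$ are contractions in every $H_r$, so (2.4) follows from this bound and (2.3).

For $\xi=0$ and $u=\frac\nu\gamma A^2f$ we have $Sy=\nu Af-\nu\lambda A(\lambda+A)^{-1}f$. Therefore

$$S(y-f)=-\nu\lambda A(\lambda+A)^{-1}f-Q(pf)-Pf-\lambda A^{-1}f-\gamma^2\lambda(\lambda+A)^{-1}f.$$

The map $f\mapsto Q(pf)$ is uniformly bounded in $H_1$, hence by duality in $H_{-1}$. This proves the estimate of $y-f$. Finally, (2.3) gives $\|z\|_{-3}\le\frac\nu\gamma\|f\|_{-1}+\gamma\|y\|_{-3}$. $\square$

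Let $\mathfrak A$ be the real Banach algebra of continuous functions on $\mathcal P\times\overline{\mathbb C}_+$ that are holomorphic for $\operatorname{Re}\lambda>0$ and real for real $\lambda$, with the supremum norm. Let $\mathfrak A_0$ be the ideal of functions vanishing at $\lambda=\infty$. The *characteristic function* of a gain is

$$\delta_K=\det\big(I-(\mathcal B_0\mathcal C_0+\mathcal K)R\big)\in\mathfrak A.$$

By (T1), the zeros of $\delta_K(p,\cdot)$ in $\mathbb C_+$ are the eigenvalues of $\mathcal K-\mathcal A_p$ there, with their multiplicities. We compute $\delta_K$ by means of the identity $\det(I-T_1T_2)=\det(I-T_2T_1)$. In particular, for $K=0$,

$$\delta_0=\det D,\qquad D(p,\lambda):=I-\mathcal C_0R_p(\lambda)\mathcal B_0.$$

We have $\delta_K(p,\infty)=1$, and nonreal zeros occur in conjugate pairs. So, at a hyperbolic state,

$$\operatorname{sign}\delta_K(p,0)=(-1)^{\operatorname{ind}_K\varphi_\infty}.\tag{2.6}$$

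Taking $K=0$, we see that $\det D(p,0)$ vanishes exactly at degenerate states, and otherwise has the sign $(-1)^{\operatorname{ind}\varphi_\infty}$.

**Proposition 2.2.** *Let $Kz=\sum_j\langle z,c_j\rangle b_j$ be a thermostat, and put $d_K=\det\big(I-[\langle A^{-1}b_j,c_i\rangle]_{i,j}\big)$. If $\varphi_\infty$ is hyperbolic under $K$, then it is nondegenerate, $d_K\ne0$, and*

$$(-1)^{\operatorname{ind}_K\varphi_\infty-\operatorname{ind}\varphi_\infty}=\operatorname{sign}d_K.\tag{2.7}$$

*If $d_K\neq0$, the closed loop system has the same stationary solutions as the uncontrolled one. At each nondegenerate state with $(-1)^{\operatorname{ind}\varphi_\infty}d_K<0$, its linearization has a positive real eigenvalue.*

**Proof.** The function $\delta_K$ is the determinant of the map

$$(\xi,w)\mapsto\big(\xi-\mathcal C_0Y,\ (w_i-\langle z,c_i\rangle)_i\big),\qquad Y=Y\Big[\xi,\sum w_jb_j\Big].$$

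At $\lambda=0$, (2.3) gives $z=A^{-1}u$, which does not depend on $\xi$. The matrix is then block triangular, and

$$\delta_K(p,0)=d_K\det D(p,0).$$

Together with (2.6), this proves the first assertion. If $\delta_K(p,0)<0$, then $\delta_K(p,\cdot)$ has a positive real zero.

At a stationary solution of the closed loop system, the zero mean part of the temperature solves $Az=Kz$. If $d_K\ne0$, this forces $z=0$, hence $u=0$. Conversely, $K$ vanishes on constant temperatures. $\square$

### 2.2 A compensator depending on the stationary state

We treat three cases together. In each of them, a *sensor* is a functional $Y\mapsto\langle y,a\rangle+\langle z,c\rangle$, with $a,c\in\mathcal D$ and $a$ restricted as indicated.

- **(A)** $\Sigma=\mathcal S_M$ and $\kappa=0$; $a$ is arbitrary.
- **(B)** $\Sigma,\kappa$ are as in Theorem 1.2 and $\kappa-\operatorname{ind}$ has constant parity; $a=0$.
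- **(C)** $\Sigma,\kappa$ are as in Theorem 1.2 and $\Sigma$ is finite; $a$ is orthogonal to $\Sigma$.

By analyticity, $p$ determines $\varphi_\infty$ up to sign. Thus $\kappa$ is a continuous function on $\mathcal P$.

We say that $\delta\in\mathfrak A$ has *type* $\kappa$ if, for each $p$, the function $\delta(p,\cdot)$ has no zero on $i\mathbb R\cup\{\infty\}$ and has exactly $\kappa(p)$ zeros in $\operatorname{Re}\lambda>0$. By compactness and Rouché's theorem, this is an open condition in $\mathfrak A$. We seek a gain, built from the allowed sensors, such that $\delta_K$ has type $\kappa$.

A *compensator* is a system of equations

$$w=Uw+V\mathcal CY,\qquad u=Bw=\sum_{j=1}^nw_jb_j.\tag{2.8}$$

Here the *profiles* $b_j$ belong to $\mathcal D$ and may be zero, $\mathcal C$ is a finite column of sensors, and $U,V$ are matrices over $\mathfrak A_0$. Its *determinant* $\delta\in\mathfrak A$ is that of the map

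$$(\xi,w)\mapsto(\xi-\mathcal C_0Y,\ w-Uw-V\mathcal CY),\qquad Y=Y[\xi,Bw].\tag{2.9}$$

Compensators will be used only through their determinants.

Schur's formula gives the following *substitution rule*. If the equation of an unknown $w_*$ expresses it linearly in terms of the other unknowns, then eliminating $w_*$ leaves $\delta$ unchanged. Conversely, we may give a name to a linear combination of unknowns and sensor readings, with coefficients in $\mathfrak A_0$, by introducing a new unknown with zero profile.

**Proposition 2.3.** *In each case there is a compensator whose determinant has type $\kappa$. In case (B) it can be chosen with $U(p,0)$ and $V(p,0)$ independent of $p$.*

**Proof.** Put $\tau_0=s$ in case (A), and $\tau_0=s(1-s)$ in cases (B) and (C). The matrix $D$ is invertible wherever $\tau_0=0$.

**Step 1.** For given $B$ and $\mathcal C$, let $\mathcal Bw=(0,Bw)$ and

$$G_1=\mathcal C_0R\mathcal B,\qquad G_2=\mathcal CR\mathcal B_0,\qquad G_3=\mathcal CR\mathcal B.$$

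We claim that $B$ and $\mathcal C$ can be chosen so that both matrices

$$\begin{bmatrix}D&\tau_0G_1\end{bmatrix},\qquad\begin{bmatrix}D\\ \tau_0G_2\end{bmatrix}\tag{2.10}$$

have rank $q$ everywhere on $\mathcal P\times\overline{\mathbb C}_+$. The rank condition is open, and it persists when profiles or sensors are added. By compactness, it suffices to achieve it at a given point $(p,\lambda)$ with $\tau_0\ne0$.

Suppose that a row vector $\eta$ satisfies $\eta D=0$ and $\eta\,\mathcal C_0R(0,b)=0$ for every $b\in\mathcal D$. The functional $\Phi=\eta\,\mathcal C_0R$ satisfies $\Phi\mathcal B_0=\eta$, and hence

$$\Phi(\lambda+\mathcal A_p)=\eta\,\mathcal C_0-\Phi\mathcal B_0\mathcal C_0=0.$$

So $\Phi=(\cdot,Y)_{\mathcal X}$ with $(\bar\lambda+\mathcal A_p)Y=0$, and $A^{-1}\sigma$ is orthogonal to $\mathcal D$. Then $A^{-1}\sigma$ is constant on $\omega$, and $\sigma=0$ there. Lemma A2 gives $Y=0$, whence $\eta=0$.

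Next suppose that $D\xi=0$ and that all sensors vanish on $Y=R\mathcal B_0\xi$. Then $\mathcal C_0Y=\xi$ and $(\lambda+\mathcal A_p)Y=0$. Moreover, $z$ is constant on $\omega$. In case (A), so is $y$. In the other cases $\lambda\ne0$. Lemma A2 gives $Y=0$, whence $\xi=0$.

Since $\eta$ and $\xi$ range over finite dimensional spaces, finitely many profiles and sensors suffice. This proves the claim.

**Step 2.** Applying Lemma A3 to (2.10), we find matrices over $\mathfrak A$ with

$$Dr_1+G_1r_2=I,\qquad t_1D+t_2G_2=I,$$

where $r_2$ and $t_2$ are multiples of $\tau_0$. Put $X=r_1+t_1-t_1Dr_1$. At the zeros of $\tau_0$ we have $r_1=t_1=X=D^{-1}$. In particular, $X=I$ at $\lambda=\infty$.

Let $W$ be a $q\times q$ matrix over $\mathfrak A$ with $W=I$ at $\infty$. Take unknowns $w'$, with the profiles of $B$, and $w''\in\mathbb C^q$, with zero profiles. The equations

$$w'-r_2w''=0,\qquad W\big(Xw''+t_2(\mathcal CY-G_3w')\big)=0\tag{2.11}$$

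have the form (2.8). We have $\mathcal CY-G_3w'=G_2\xi$ and $\xi-\mathcal C_0Y=D\xi-G_1w'$. Eliminating $w'$ gives

$$\delta=\det W\,\det\begin{bmatrix}D&Dr_1-I\\ I-t_1D&X\end{bmatrix}=\det W\,\det\begin{bmatrix}D&-I\\ I&0\end{bmatrix}=\det W.$$

For the second equality, add $t_1$ times the first row to the second, and then subtract the first column times $r_1$ from the second column.

**Step 3.** In cases (A) and (C), take

$$W=W_0:=\operatorname{diag}\big((1-2s)^{\kappa(p)},1,\dots,1\big).$$

Since $1-2s=(\lambda-1)/(\lambda+1)$, its determinant has type $\kappa$.

In case (B), the matrix

$$J(p)=\operatorname{diag}\big((-1)^{\operatorname{ind}\varphi_\infty},1,\dots,1\big)D(p,0)$$

is continuous in $p$ and has positive determinant. By Lemma A4 and the connectedness of $GL_q^+(\mathbb R)$, the map $J:\mathcal P\to GL_q^+(\mathbb R)$ is homotopic to the constant $I$. Subdividing the homotopy, we write $J$ as a finite ordered product $\prod_i(I+Z_i(p))$, with $Z_i$ real, continuous and of norm less than $1$. Take

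$$W=W_0\prod_i(I+sZ_i).$$

Since $|s|\le1$, the new factors are invertible everywhere, so $\det W$ has type $\kappa$. At $\lambda=0$ we have $r_2=0$, $t_2=0$ and

$$WX=\operatorname{diag}\big((-1)^{\kappa+\operatorname{ind}},1,\dots,1\big).$$

By the parity hypothesis, the coefficients of (2.11) at $\lambda=0$ do not depend on $p$. $\square$

### 2.3 Removal of the dependence on the stationary state

**Proposition 2.4.** *In each case there is a compensator whose determinant has type $\kappa$ and which has the form*

$$w=s(U_1w+\mathcal C_1Y),\qquad u=Bw,\tag{2.12}$$

*where the real constant matrix $U_1$ and the column of sensors $\mathcal C_1$ do not depend on $p$.*

**Proof.** Put $\tau=s^4$ in cases (A) and (C), and $\tau=\lambda s^4=s^3(1-s)$ in case (B). For real $g\in C_0^\infty(\omega)$ set

$$\ell_g(p)=\frac12\int_\omega pg^2\,dx.$$

We call the functions $h=\tau\ell_g\in\mathfrak A_0$ *multipliers*.

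**Step 1. Reduction to multipliers.** Let $\mathfrak B$ be the real span of the products $s^ih_1\cdots h_m$, where $i\ge1$, $m\ge0$ and the $h_j$ are multipliers. Let $\mathfrak I$ be the ideal of functions in $\mathfrak A$ that vanish at the zeros of $\tau$. We show that $\mathfrak I\subset\overline{\mathfrak B}$.

The functions $\ell_g$ determine $p$ on $\omega$, hence on $\Omega$ by analyticity. So they separate the points of $\mathcal P$. By the Stone–Weierstrass theorem and Lemma A3, real polynomials in $s$ and the $\ell_g$ are dense in $\mathfrak A$.

Put $\epsilon_n=1-(1-s)^n$ in cases (A) and (C), and $\epsilon_n=(1-(1-s)^n)(1-s^n)$ in case (B). These functions belong to $\mathfrak I$ and are bounded by $4$. They tend to $1$ uniformly outside any neighborhood of the zeros of $\tau$. Therefore $\epsilon_n^jf\to f$ in $\mathfrak A$, for every $f\in\mathfrak I$ and every fixed $j\ge1$.

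It follows that every $f\in\mathfrak I$ is approximated by linear combinations of terms $\epsilon_ns^i\ell_{g_1}\cdots\ell_{g_m}$. Each such term lies in $\mathfrak I$, so it is the limit of its products with $\epsilon_{n'}^{4m+1}$ as $n'\to\infty$. These products lie in $\mathfrak B$, because the polynomial $s\tau^m$ divides $\epsilon_{n'}^{4m+1}$. This proves the inclusion.

Now take the compensator of Proposition 2.3. In cases (A) and (C), the entries of $U,V$ lie in $\mathfrak I=\mathfrak A_0$. In case (B), each entry $f$ has a value $f_0$ at $\lambda=0$ that is independent of $p$, and $f-f_0s\in\mathfrak I$. The determinant is continuous in these entries and the type condition is open. We may thus assume that all entries lie in $\mathfrak B$.

By the substitution rule, we introduce one unknown for each partial product in each monomial, applying a factor $s$ first. In the resulting compensator, $p$ occurs only in finitely many terms $hw_j$, where $h$ is a single multiplier and $w_j$ is an unknown. All other coefficients are real polynomials in $s$ without constant term.

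**Step 2. Replacement of one multiplier.** Fix one term $\tau\ell_g(p)w_j$. Let $\psi_N$ and $f_N=A\psi_N$ be given by Lemma A5. In case (C), choose $\psi_N$ orthogonal to $\varphi$ and $\Delta^2\varphi$ for all $\varphi\in\Sigma$. Then $\psi_N$ and $Af_N$ are orthogonal to $\Sigma$. Define

$$m_N(Y)=\gamma\langle z,f_N\rangle-\lambda\langle y,\psi_N\rangle-\nu\langle y,Af_N\rangle.\tag{2.13}$$

This expression does not contain $p$. However, testing (2.2) with $f_N$ shows that

$$m_N(Y[\xi,u])=\langle py+Py-\xi\cdot e,\ f_N\rangle.\tag{2.14}$$

We modify the compensator in two ways.

- We add an unknown $w_*$, with profile $\frac\nu\gamma A^2f_N\in\mathcal D$ and equation $w_*=sw_j$.
- We replace the term $\tau\ell_g(p)w_j$ by $s^{-1}\tau\,m_N(Y)$.

We must check that the new term is allowed. In cases (A) and (C) it equals $s^3m_N(Y)$, which is a combination of allowed sensors. In case (B) it equals $s^3\lambda m_N(Y)$. There we remove $y$ by means of (2.3), which gives, for $a\in\mathcal D$,

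$$\gamma\lambda\langle y,a\rangle=\langle u,a\rangle-\lambda\langle z,a\rangle-\langle z,Aa\rangle.$$

Here $\langle u,a\rangle$ is a constant linear combination of the unknowns, including $w_*$. So only temperature sensors remain. In all cases, the new coefficients are combinations of $s^3\lambda^i=s^{3-i}(1-s)^i$ with $i\le2$. These are polynomials in $s$ without constant term.

**Step 3. Convergence of the determinant.** Eliminate $w_*$ from the new map (2.9). Then

$$Y=Y^0+sw_jY^N,\qquad Y^0=Y[\xi,Bw],\qquad Y^N=Y\big[0,\tfrac\nu\gamma A^2f_N\big].$$

We have $\|f_N\|_{-1}\le C/N$ and $|s|(1+|\lambda|)\le\sqrt2$. The old sensors and $\mathcal C_0$ are given by fixed functions in $H_3$. By (2.5), the term $sw_jY^N$ changes their readings by $O(1/N)$.

By (2.14), (2.4) and (2.5),

$$m_N(Y^0)=O(1/N),\qquad m_N(Y^N)=\langle pf_N,f_N\rangle+O\big((1+|\lambda|)/N\big).$$

Lemma A5 and an integration by parts give

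$$\langle pf_N,f_N\rangle=\int_\omega pg^2\cos^2(Nx_1)\,dx+O(1/N)=\ell_g(p)+O(1/N).$$

Since $s^{-1}\tau$ and $(1+|\lambda|)\tau$ are bounded,

$$s^{-1}\tau\,m_N(Y)=\tau\ell_g(p)w_j+O(1/N).$$

Thus the new determinant tends to the old one in $\mathfrak A$. We fix $N$ so large that it has type $\kappa$.

The new compensator has one multiplier term fewer. We repeat Steps 2 and 3, each time regarding all earlier profiles and sensors as fixed. After finitely many repetitions, all coefficients are real polynomials in $s$ without constant term. A last application of the substitution rule reduces their degree to one and gives (2.12). $\square$

### 2.4 Realization by a static feedback

**Proposition 2.5.** *In each case there is a gain $K$, built from the allowed sensors, such that $\delta_K$ has type $\kappa$.*

**Proof.** Take the compensator (2.12), with $n$ unknowns and determinant $\delta$.

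**Step 1.** Choose real $g_1,\dots,g_n\in C_0^\infty(\omega)$ that are orthonormal for $\frac12\langle\cdot,\cdot\rangle$. The corresponding functions $f_N$ of Lemma A5 have Gram matrix $I+O(1/N)$. We orthonormalize them by the inverse square root of this matrix. This gives a row $E$ of $n$ functions in $\mathcal D$ with

$$E^TE=I,\qquad\|E\|_{-1}+\|E-N^2A^{-1}E\|_0\le C/N.\tag{2.15}$$

Here $E^Tf$ is the column of pairings of $f$ with the entries of $E$.

Put $E_\lambda=(\lambda+N^2)(\lambda+A)^{-1}E$. Since $E_\lambda-E=A(\lambda+A)^{-1}(N^2A^{-1}E-E)$, we have

$$\|E_\lambda-E\|_0+\|E_\lambda\|_{-1}\le C/N.\tag{2.16}$$

Define

$$K(y,z)=Bw+(A-I)Ew+E\alpha,\qquad\text{where }w=E^Tz,\quad\alpha=U_1w+\mathcal C_1Y.\tag{2.17}$$

This is a gain, and it uses only allowed sensors.

**Step 2.** By the identity $\det(I-T_1T_2)=\det(I-T_2T_1)$ and a row operation, $\delta_K$ is the determinant of

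$$(\xi,w,\alpha)\mapsto\big(\xi-\mathcal C_0Y,\ \ w-E^Tz,\ \ \alpha-U_1w-\mathcal C_1Y\big),\tag{2.18}$$

where $Y=Y[\xi,u]$ and $u=Bw+(A-I)Ew+E\alpha$.

Substitute $\alpha=(1+\lambda)(w+\zeta)$. This multiplies the determinant by $(1+\lambda)^n$, and gives

$$u=Bw+u^1,\qquad u^1=(\lambda+A)Ew+(1+\lambda)E\zeta.$$

The operator $(1+\lambda)(\lambda+A)^{-1}$ is uniformly bounded, so $\|(\lambda+A)^{-1}u^1\|_{-1}=O(1/N)$ by (2.15). Hence (2.4) gives $\|y\|_1=O(1)$. With $Y^0=Y[\xi,Bw]$, it also shows that the first and third components of (2.18) are

$$\xi-\mathcal C_0Y^0+O(1/N),\qquad(1+\lambda)\big(w-sU_1w-s\,\mathcal C_1Y^0+\zeta+O(1/N)\big).$$

For the second component, (2.3) gives

$$z=Ew+(\lambda+A)^{-1}\big((1+\lambda)E\zeta+Bw-\gamma\lambda y\big).$$

Using the exact identity $E^TE=I$ and then (2.16), we obtain

$$w-E^Tz=-\frac{1+\lambda}{\lambda+N^2}\,E_\lambda^T\big(E\zeta+sBw-\gamma(1-s)y\big)=-\frac{1+\lambda}{\lambda+N^2}\big(\zeta+O(1/N)\big).$$

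Take out the scalar factors and exchange the second and third blocks of rows. The two signs $(-1)^n$ cancel. Up to $O(1/N)$, the remaining matrix is bounded and block triangular, with diagonal blocks (2.9) and $I$. Consequently,

$$\delta_K=\Big(\frac{1+\lambda}{\lambda+N^2}\Big)^n\big(\delta+O(1/N)\big).$$

The first factor is invertible in $\mathfrak A$. For large $N$, the second has type $\kappa$, and so does $\delta_K$. $\square$

## 3 Simultaneous stabilization of the nonlinear system

**Theorem 3.1.** *Let a gain $K$ stabilize every state of a compact set $\Sigma\subset\mathcal S$. Then the conclusion of Theorem 1.1 holds for $K$ and all $\varphi_\infty\in\Sigma$, with $\rho,k,C$ independent of $\varphi_\infty$.*

**Proof.** Let

$$\mathcal W=L^2(0,\infty;H_3\times H_1)\cap W^{1,2}(0,\infty;\mathcal X).$$

This space embeds continuously in $C_b([0,\infty);\mathcal V)$.

**Step 1. The linear problem.** The operator $\mathcal A_p-\mathcal K$ is a bounded perturbation of a semibounded self-adjoint operator with compact resolvent. Its spectrum lies in the open right half-plane. Hence its negative generates an exponentially stable analytic semigroup. By (T3), the map

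$$T_{p,k}Y=\big(Y'+(\mathcal A_p-\mathcal K-k)Y,\ Y(0)\big)$$

is, for $k=0$, an isomorphism from $\mathcal W$ onto $L^2(0,\infty;\mathcal X)\times\mathcal V$. It is norm continuous in $(p,k)$, and $F''(\Sigma)$ is compact. So there is $k>0$ for which all $T_{p,k}$ are invertible, with a common bound $C_1$ on their inverses.

**Step 2. Existence and decay.** For $\widetilde Y=e^{kt}Y$, equation (1.8) reads $\widetilde Y=T_{p,k}^{-1}(\mathcal N(\widetilde Y),Y_0)$, where $Y_0=Y(0)$ and

$$\mathcal N(\widetilde Y)=\big(-AQ(3e^{-kt}\varphi_\infty\tilde y^2+e^{-2kt}\tilde y^3),\,0\big).$$

We have $\|AQf\|_{-1}=\|\nabla f\|_{L^2}$. Since $H^1(\Omega)\subset L^6(\Omega)$ and $\Sigma$ is bounded in $C^1(\overline\Omega)$,

$$\|y_1y_2\nabla y_3\|_{L^2}\le C\|y_1\|_1\|y_2\|_1\|y_3\|_2,$$

$$\|\nabla(\varphi_\infty y_1y_2)\|_{L^2}\le C\big(\|y_1\|_1\|y_2\|_2+\|y_1\|_2\|y_2\|_1\big).$$

Thus $\mathcal N:\mathcal W\to L^2(0,\infty;\mathcal X)$ vanishes at $0$ and has Lipschitz constant at most $Cr$ on the ball of radius $r\le1$, uniformly on $\Sigma$. If $\|Y_0\|_{\mathcal V}$ is small, the contraction principle gives a solution with $\|\widetilde Y\|_{\mathcal W}\le2C_1\|Y_0\|_{\mathcal V}$. Returning to $(\varphi,\theta)$ yields (1.7).

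**Step 3. Uniqueness.** Let $Y$ be the difference of two solutions with the same data. We take the scalar product of its equation with $Y$ in $\mathcal X$ and use $F''\ge-1$. This gives

$$\frac12\frac d{dt}\|Y\|_{\mathcal X}^2+\nu\|y\|_1^2+\|z\|_0^2\le\|y\|_0^2+C\|Y\|_{\mathcal X}^2.$$

Since $\|y\|_0^2\le\|y\|_1\|y\|_{-1}$, the inequalities of Young and Gronwall give $Y=0$. $\square$

**Proof of Theorem 1.1.** Proposition 2.5 in case (A) gives a gain that stabilizes every state of the compact set $\mathcal S_M$. Apply Theorem 3.1. $\square$

**Proof of Theorem 1.2 and Corollary 1.3.** The necessity in part (a) follows from (2.7), since $d_K$ does not depend on the state. The sufficiency in (a) is Proposition 2.5 in case (B), and part (b) is the same proposition in case (C). For the corollary, take $\kappa=0$ and apply Theorem 3.1. $\square$

**Remark 3.2.** Suppose that a mass source in $\omega$ is also allowed, as in [3]. Choose $b_0\in C_0^\infty(\omega)$ with mean value $1$ over $\Omega$. Let $y_\Omega$ and $\sigma_\Omega$ be the mean values of $y$ and $\sigma$, which may now be nonzero. Add $(-y_\Omega b_0,-\sigma_\Omega b_0)$ to the right-hand side of (1.8). Both means then decay like $e^{-t}$.

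On $\mathcal X\times\mathbb R^2$, the linear operator is block triangular, with diagonal blocks $\mathcal A_p-\mathcal K$ and $I$. Its off-diagonal block is bounded and continuous in $p$. The proof of Theorem 3.1 therefore applies unchanged. So one gain stabilizes all states of $\mathcal S_M$ for all small perturbations in $H^1(\Omega)\times L^2(\Omega)$.

## 4 Appendix

**Lemma A1.** *The set $\mathcal S_M$ is compact in $C^j(\overline\Omega)$ for every $j$. Its elements are analytic in $\Omega$.*

**Proof.** Let $\varphi\in\mathcal S_M$ have mean $m$. Testing (1.4) with $\varphi-m$ gives

$$\nu\|\nabla\varphi\|_{L^2}^2+\int_\Omega(\varphi^3-\varphi)(\varphi-m)\,dx=0.$$

The integrand is at least $\frac12\varphi^4-C_M$. So $\varphi$ is bounded in $H^1(\Omega)$, and $F'(\varphi)$ is bounded in $L^2(\Omega)$. The constant in (1.4) is the mean of $F'(\varphi)$. Elliptic regularity bounds $\varphi$ in $H^2(\Omega)$, which is an algebra, and then in every $H^j(\Omega)$. Since $\mathcal S_M$ is closed, it is compact. Analyticity follows from (T2). $\square$

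**Lemma A2.** *Let $p\in\mathcal P_M$ and $(\lambda+\mathcal A_p)Y=0$. Then $Y=0$ under any one of the following conditions:*

*(i) $\sigma$ is constant on $\omega$;*

*(ii) $z$ is constant on $\omega$ and $\lambda\ne0$;*

*(iii) $y$ and $z$ are constant on $\omega$.*

**Proof.** With $\mu=-\nu\Delta y+py-\gamma z$, we have

$$\nu\Delta y=py-\gamma z-\mu,\qquad\Delta\mu=\lambda y,\qquad\Delta z=\lambda(z+\gamma y).$$

By elliptic regularity and (T2), the functions $y,z,\sigma$ are analytic in $\Omega$. They have zero mean, so any one of them that is constant on $\omega$ vanishes identically. Now use $\lambda\sigma+Az=0$ and $\gamma y=\sigma-z$. $\square$

**Lemma A3.** *Polynomials in $s$ with coefficients in $C(\mathcal P;\mathbb R)$ are dense in $\mathfrak A$. A matrix over $\mathfrak A$ with full row (column) rank at every point has a right (left) inverse over $\mathfrak A$.*

**Proof.** The Fejér means of the Taylor series at $s=\frac12$ converge uniformly in $(p,s)$. This proves the density.

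A character of the complexification of $\mathfrak A$ restricts to a point evaluation on $C(\mathcal P)$. It sends $s$ into its spectrum, which is the closed disc. By density, it is evaluation at a point of $\mathcal P\times\overline{\mathbb C}_+$. The maximal minors of the matrix have no common zero, so they generate the unit ideal. Cramer's rule then gives a one-sided inverse $r$. We replace it by $\frac12\big(r(p,\lambda)+\overline{r(p,\bar\lambda)}\big)$ to make it real for real $\lambda$. $\square$

**Lemma A4.** *Let $\Sigma\subset\mathcal S_M$ be a compact set of nondegenerate states, and $\mathcal P=F''(\Sigma)$. There is a continuous map $(p,t)\mapsto p_t$ from $\mathcal P\times[0,1]$ to $\mathcal P_M$ such that $p_0=p$, every $L_{p_t}$ is invertible, and $p\mapsto p_1$ is locally constant.*

**Proof.** Apply the implicit function theorem to the equation $\nu Ay+QF'(m+y)=0$ in $\mathbb R\times H_2$. It shows that the mean value is a local homeomorphism from the set of nondegenerate states to $\mathbb R$. The components of this set are thus open and arcwise connected. A locally injective continuous function on an arc is monotone. So the mean value maps each component homeomorphically onto an interval.

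The compact set $\Sigma\cup(-\Sigma)$ meets finitely many components, and the reflection $\varphi\mapsto-\varphi$ permutes them. In each of them choose a base point with mean in $[-M,M]$, in such a way that opposite components have opposite base points. In a component equal to its reflection, take the unique point of zero mean, which is fixed by the reflection.

Move each state to its base point along its component, changing the mean value linearly. This homotopy stays in $\mathcal S_M$ and commutes with the reflection. Since $p$ determines the state up to sign, it descends to $\mathcal P$. The induced map is continuous by compactness. $\square$

**Lemma A5.** *Let $g\in C_0^\infty(\omega)$ be real, and let $\mathcal Z$ be a finite dimensional space of real functions in $C^\infty(\overline\Omega)$. For $N\ge1$ there is $\psi_N\in\mathcal D$, orthogonal to $\mathcal Z$, such that $f_N=A\psi_N$ satisfies*

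$$\|f_N-g\cos(Nx_1)\|_{L^2}+\|f_N-N^2\psi_N\|_0+\|f_N\|_{-1}\le C/N.$$

**Proof.** We may assume that $1\in\mathcal Z$. Choose $\zeta_i\in\mathcal Z$ whose restrictions form a basis of $\mathcal Z|_\omega$. Choose $\vartheta_i\in C_0^\infty(\omega)$ biorthogonal to them. Put

$$\psi_N=N^{-2}\Big(g\cos(Nx_1)-\sum_i\langle g\cos(Nx_1),\zeta_i\rangle\,\vartheta_i\Big).$$

This function is orthogonal to $\mathcal Z$, and in particular has zero mean. The coefficients in the sum are $O(1/N)$, by integration by parts. The estimates follow by differentiation, since $f_N=-\Delta\psi_N$ and $\|f_N\|_{-1}=\|\nabla\psi_N\|_{L^2}$. $\square$

## References

[1] B. Azmi, M. Fritz, S. S. Rodrigues, Stabilization to trajectories of nonisothermal Cahn–Hilliard equations, arXiv:2411.04018.

[2] M. Badra, T. Takahashi, On the Fattorini criterion for approximate controllability and stabilizability of parabolic systems, *ESAIM Control Optim. Calc. Var.* 20 (2014), 924–956.

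[3] V. Barbu, P. Colli, G. Gilardi, G. Marinoschi, Feedback stabilization of the Cahn–Hilliard type system for phase separation, *J. Differential Equations* 262 (2017), 2286–2334; arXiv:1606.09230.

[4] V. Blondel, *Simultaneous Stabilization of Linear Systems*, Springer, 1994.

[5] G. Caginalp, The dynamics of a conserved phase field system: Stefan-like, Hele-Shaw, and Cahn–Hilliard models as asymptotic limits, *IMA J. Appl. Math.* 44 (1990), 77–94.

[6] P. Colli, G. Gilardi, I. Munteanu, Stabilization of a linearized Cahn–Hilliard system for phase separation by proportional boundary feedbacks, arXiv:1811.12662.

[7] H. Egger, M. Fritz, K. Kunisch, S. S. Rodrigues, On feedback stabilisation for the Cahn–Hilliard equation and its numerical approximation, arXiv:2504.21150.

[8] B. K. Ghosh, C. I. Byrnes, Simultaneous stabilization and simultaneous pole-placement by nonswitching dynamic compensation, *IEEE Trans. Automat. Control* 28 (1983), 735–741.

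[9] P. A. Guth, K. Kunisch, S. S. Rodrigues, Ensemble feedback stabilization of linear systems, arXiv:2306.01079.

[10] M. A. Hassouneh, H.-C. Lee, E. H. Abed, Washout filters in feedback control: benefits, limitations and extensions, *Proc. American Control Conference*, 2004, 3950–3955.

[11] T. Kato, *Perturbation Theory for Linear Operators*, Springer, 1966.

[12] L. de Simon, Un'applicazione della teoria degli integrali singolari allo studio delle equazioni differenziali lineari astratte del primo ordine, *Rend. Sem. Mat. Univ. Padova* 34 (1964), 205–223.

[13] C. B. Morrey, On the analyticity of the solutions of analytic non-linear elliptic systems of partial differential equations. I, *Amer. J. Math.* 80 (1958), 198–218.

[14] H. Nakajima, On analytical properties of delayed feedback control of chaos, *Phys. Lett. A* 232 (1997), 207–210.

[15] A. Packard, Gain scheduling via linear fractional transformations, *Systems Control Lett.* 22 (1994), 79–92.

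[16] K. Pyragas, V. Pyragas, I. Z. Kiss, J. L. Hudson, Stabilizing and tracking unknown steady states of dynamical systems, *Phys. Rev. Lett.* 89 (2002), 244103.

[17] R. Triggiani, On the stabilizability problem in Banach space, *J. Math. Anal. Appl.* 52 (1975), 383–403.

[18] M. Vidyasagar, *Control System Synthesis: A Factorization Approach*, MIT Press, 1985.

[19] M. Vidyasagar, N. Viswanadham, Algebraic design techniques for reliable stabilization, *IEEE Trans. Automat. Control* 27 (1982), 1085–1095.
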